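\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Ad}{{\rm Ad}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\codim}{{\rm codim}\,}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\thm}[1]{\par\vskip 0.1 true in\noindent{\bf Theorem #1}: }
\newcommand{\pf}{\par\vskip 0.1 true in\noindent{\bf Proof}: }
\newcommand{\done}{\hfill$\square$\par\vskip 0.1 true in}

\begin{document}

\title{A Full-Dimensional Entropy Power Inequality \\ for Central and Randomly Shifted Convolutions \\ on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a compact connected simple Lie group of dimension $n$, and let $N(f)=\exp(2S(f)/n)$ be the entropy power of a probability density with respect to normalized Haar measure. It is shown that
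$$ N(f_1*f_2)\ \geq\ N(f_1)+N(f_2)-N(f_1)N(f_2) $$
whenever one of the two densities is a class function. For two arbitrary densities the same bound holds once the entropy of the convolution is averaged over a shift inserted between the factors. The dimension $n$ is optimal, and the average cannot be omitted in general. The theorem extends to every compact connected Lie group if $N(f_2)$ is replaced by the infimum of the entropy powers of $f_2$ on the nontrivial quotient groups. Consequences include a sharp entropy criterion for the convergence of central random walks on simple groups, a tail bound valid for all their nontrivial irreducible characters, and a six-dimensional averaged inequality for rigid-body motions. A limit along the groups $SU(k)$ gives an entropy power inequality, with optimal exponent, for the free multiplicative convolution of arbitrary probability measures on the unit circle.
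\end{abstract}

\section{Introduction}

The entropy power inequality of Shannon, Stam and Blachman \cite{shannon,stam,blachman} says that $\exp(2S/n)$ is superadditive under convolution on $\IR^n$. Chirikjian \cite{chir} carried many inequalities of information theory over to unimodular Lie groups, and singled this one out as the exception. He observed that the uniform density violates it on any compact group. He also explained why the familiar proofs break down. They use a commutation property, which class functions have, and a rescaling, which a compact group does not allow. This led him to doubt that such an inequality exists for rotations or rigid-body motions.

There are two separate obstructions. The first is saturation: entropy cannot grow beyond that of the uniform density. The second is alignment: two densities concentrated along the same subgroup behave as if they lived in a space of lower dimension. The purpose of this paper is to show that once these two effects are accounted for, Shannon's inequality holds on every compact connected Lie group, in the full dimension of the group and with no further loss.

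To state the result, let $G$ be such a group, of dimension $n\geq1$, and put $N(f)=\exp(2S(f)/n)$, with entropy computed for the Haar probability measure. Let $X_1,X_2$ be independent with densities $f_1,f_2$. Write $\bar S(f_1,f_2)$ for the entropy of $X_1uX_2$ averaged over $u\in G$, and put $\bar N=\exp(2\bar S/n)$. Let $N_*(f_2)$ be the infimum of the entropy powers of the images of $f_2$ in the nontrivial quotient groups of $G$, each taken in its own dimension. Theorem 5.2 states that
\begin{equation}
\bar N(f_1,f_2)\ \geq\ N(f_1)+N_*(f_2)-N(f_1)N_*(f_2).
\label{intro}
\end{equation}
If $G$ is simple, then $N_*=N$. If either density is a class function, and in particular if $G$ is a torus, then $\bar N(f_1,f_2)=N(f_1*f_2)$. No smoothness or concentration is assumed.

Because (\ref{intro}) contains no constants, it survives the limit of large matrices. Theorem 7.1 states that for all probability measures $\mu,\nu$ on the unit circle,
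\begin{equation}
e^{2\Sigma(\mu\boxtimes\nu)}\ \geq\ e^{2\Sigma(\mu)}+e^{2\Sigma(\nu)}-e^{2\Sigma(\mu)}e^{2\Sigma(\nu)},
\label{introfree}
\end{equation}
where $\Sigma$ is free entropy and $\boxtimes$ is free multiplicative convolution. This is the unitary counterpart of the additive inequality of Szarek and Voiculescu \cite{sv}. The full dimension is essential here, since free entropy appears at the scale $k^2$ on $SU(k)$.

Earlier work on compact groups is of a different kind. Johnson and Suhov \cite{js} and Harremo\"es \cite{harr} studied the convergence of iterated convolutions in relative entropy. Gavalakis, Kontoyiannis, Sriramu and Wagner \cite{gksw} obtained explicit entropy gains on connected compact abelian groups. Their bounds do not involve the dimension and do not approach Shannon's. For the circle, Kesal \cite{kesal} proved bounds that approach Shannon's as both entropies tend to $-\infty$.

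For noncompact groups, Satomi \cite{satomi} and Wu and Yang \cite{wy} have bounded or determined the best constant in Young's inequality in wide generality, and such results yield entropy power inequalities by Lieb's limiting argument \cite{lieb}. The dimension that occurs there is the codimension of a maximal compact subgroup. It is three for the six-dimensional group $SE(3)$, and zero for a compact group. For small subsets of a compact group, Jing, Tran and Zhang \cite{jtz} and Machado \cite{machado} showed that measure doubling is governed by the least codimension of a proper closed subgroup. This is the alignment obstruction. For $SO(k)$ with $k\geq5$ that codimension is $k-1$, whereas the dimension in (\ref{intro}) is $k(k-1)/2$.

The proof fixes $f_2$ and optimizes over $f_1$ with a Lagrange multiplier, as in Witsenhausen and Wyner \cite{ww}. The shifts of an optimizer are again optimizers. The central step, Theorem 4.2, shows that each independent direction of shifting forces the optimal value to curve, as a function of the multiplier, at least as much as one Gaussian coordinate would. An optimizer with few such directions lives on a smaller coset space. An induction that alternates between left and right cosets handles this case, and a Brascamp--Lieb type inequality supplies the boundary values.

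Several ingredients have precedents. The link between entropy contraction and maximal correlation is due to Ahlswede and G\'acs \cite{ag}. Rothaus \cite{rothaus} studied logarithmic Sobolev inequalities through their extremals, and Bavard and Pansu \cite{bp} derived differential inequalities for an optimal profile from the second variation. The heat flow argument of Section 3 is that of \cite{cll,bclm}, combined with the scaling and factorization ideas of \cite{barthe,bcct}. The definition of $N_*$ parallels the notion of a stable lattice used in \cite{rsd}.

Section 2 fixes notation and illustrates the two obstructions. Section 3 compares marginals on coset spaces with marginals on quotient groups. Section 4 contains the second variation argument. The main inequality and its sharpness are proved in Section 5. Section 6 gives consequences on a fixed group, and Section 7 proves (\ref{introfree}).

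\section{A Brief Review of Entropy on Compact Lie Groups}

\subsection{Convolutions, Marginals and Entropy Powers}

Throughout, $G$ is a compact connected Lie group of dimension $n\geq1$ with Lie algebra $\fg$. It is called simple if $\fg$ is simple, so a finite center is allowed. Compact groups and their coset spaces carry their invariant probability measures. For a probability density function (pdf) $f$, put
$$ S(f)=-\int f\log f, \qquad D(f)=-S(f)=D_{KL}(f\,\|\,1)\in[0,\infty], \qquad N(f)=e^{2S(f)/n}. $$
Thus $0\leq N(f)\leq1$, and $N(f)=1$ only for the uniform density. The functional $D$ is convex, shift invariant, and lower semicontinuous under weak convergence. In particular, it does not increase under convolution with a probability measure on either side.

Convolution and left shift are written as
$$ (f_1*f_2)(g)=\int_G f_1(x)f_2(x^{-1}g)\,dx, \qquad (L_uf)(g)=f(u^{-1}g). $$
The density of $X_1uX_2$ is $f_1*L_uf_2$, and we define
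\begin{equation}
\bar S(f_1,f_2)=\int_G S(f_1*L_uf_2)\,du, \qquad \bar N(f_1,f_2)=e^{2\bar S(f_1,f_2)/n}.
\label{sbar}
\end{equation}
It is the entropies that are averaged here, so the randomness of $u$ is not counted. If $f_1$ or $f_2$ is a class function, meaning that it is invariant under conjugation, then $f_1*L_uf_2$ is a shift of $f_1*f_2$. In that case
\begin{equation}
\bar N(f_1,f_2)=N(f_1*f_2).
\label{class}
\end{equation}

Let $H$ be a closed subgroup with Lie algebra $\fh$. The marginal of a pdf $\rho$ on $H\backslash G$, regarded as a function on $G$, is $E_H\rho=\int_H L_h\rho\,dh$. Put
\begin{equation}
D_H(\rho)=\int_G D(E_HL_u\rho)\,du\ \leq\ D(\rho).
\label{dh}
\end{equation}
If $K$ is a closed normal subgroup, then $D_K(\rho)=D(E_K\rho)$ is the divergence of the image of $\rho$ in the group $G/K$. Define
\begin{equation}
N_*(\rho)=\inf_K\ \exp\left(-\frac{2D_K(\rho)}{\codim K}\right),
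\label{nstar}
\end{equation}
where $K$ runs over the closed normal subgroups other than $G$. Then $e^{2S(\rho)}\leq N_*(\rho)\leq N(\rho)$. If $G$ is simple or is the circle, every such $K$ is finite, and so $N_*=N$.

\subsection{The Heat Kernel}

Fix a bi-invariant metric, and let $\gamma_t$ be the heat kernel of one half of the Laplacian. It is a smooth positive class function with $\gamma_s*\gamma_t=\gamma_{s+t}$. It is an approximate identity as $t\to0$, and it tends uniformly to $1$ as $t\to\infty$. For a smooth positive pdf $f$, integration by parts gives the de Bruijn identity
\begin{equation}
\frac{d}{dt}S(f*\gamma_t)=\frac12\,\tr F(f*\gamma_t), \qquad \tr F(f)=\int_G\frac{|\nabla f|^2}{f}\,dg,
\label{debruijn}
\end{equation}
where $F$ is the Fisher information matrix of \cite{chir}.

If $H$ has codimension $m\geq1$, then $E_H\gamma_t$ is the heat kernel of the compact Riemannian manifold $H\backslash G$. The standard small-time expansion \cite{chavel} gives
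\begin{equation}
S(E_H\gamma_t)=\frac m2\log(2\pi et)-\log{\rm Vol}(H\backslash G)+o(1) \qquad (t\to0),
\label{small}
\end{equation}
where Vol is Riemannian volume.

\subsection{Example: The Rotation Group}

Let $G=SO(3)$. Since $1*f=1$, the sum $N(1)+N(f)$ is too large to bound $N(1*f)$ from below when $N(f)>0$. The product term in (\ref{intro}) removes exactly this excess.

Now let $H$ be the rotations about a fixed axis and let $f=E_H\gamma_t$ with $t$ small. This describes a body whose pointing direction is well known and whose spin angle is unknown. Since $f*f=E_H\gamma_{2t}$, (\ref{small}) shows that $N(f*f)/N(f)\to2^{2/3}$, which falls short of Shannon's factor $2$. The shortfall occurs because the two spin axes coincide. A typical shift $u$ separates them.

\section{Entropy and Coset Decompositions}

This section shows that the quotient groups in (\ref{nstar}) control the averaged marginals on all coset spaces. For a closed subgroup $H$ and an ideal $\fk$ of $\fg$, put
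$$ \delta(\fk)=\dim(\fk+\fh)-\dim\fh=\dim\fk-\dim(\fk\cap\fh), \qquad c(G,H)=\min_{\fk\neq0}\frac{\delta(\fk)}{\dim\fk}. $$
Note that $0\leq c(G,H)\leq1$.

\thm{3.1} Let $c=c(G,H)$. There is a closed connected normal subgroup $K$ of positive dimension, whose Lie algebra attains this minimum, such that every smooth positive pdf $\rho$ satisfies
\begin{equation}
D_H(\rho)-D_{HK}(\rho)\ \leq\ c\,[D(\rho)-D_K(\rho)].
\label{bl}
\end{equation}

\pf If $c=0$, then $\fh$ contains a nonzero ideal. Let $K\subset H$ be the closure of the subgroup that it generates, and both sides vanish. If $c=1$, take $K=G$ and use (\ref{dh}). Assume from now on that $0<c<1$, and let $\fk$ be a minimizing ideal of least dimension. (For simple $G$ we have $\fk=\fg$, and the first two steps reduce to Schur's lemma.)

{\it Step 1: $\fk$ is the Lie algebra of a closed subgroup.} Write $\fk=\fz'\oplus\fs$, where $\fs$ is a semisimple ideal and $\fz'$ lies in the center $\fz$ of $\fg$. Both $\fs$ and $\fz\oplus\fs$ belong to closed normal subgroups. Hence $\fh_1=\fh\cap(\fz\oplus\fs)$ and $\fk_1=\fh_1+\fs$ belong to closed subgroups. Moreover $\fk_1$ is an ideal, because $\fs\subset\fk_1\subset\fz\oplus\fs$.

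Since $\fk_1\subset\fk+\fh$, we have $\delta(\fk+\fk_1)=\delta(\fk)>0$, and the minimality of the ratio forces $\fk_1\subset\fk$. It follows that $\fk\cap\fh=\fk_1\cap\fh=\fh_1$. Therefore
$$ 0<(1-c)\dim\fk=\dim\fh_1\leq(1-c)\dim\fk_1, $$
so $\fk=\fk_1$. Let $K$ be the corresponding closed connected normal subgroup.

{\it Step 2: a balanced inner product.} We construct an $\Ad(G)$-invariant inner product on $\fk$ for which the orthogonal projection $\Pi$ of $\fk$ onto the complement of $\fh_1$ satisfies
\begin{equation}
\int_G\Ad_u^{-1}\,\Pi\,\Ad_u\,du=c\,I.
\label{balanced}
\end{equation}
Start from any invariant inner product. Let $\mathcal A$ be the space of symmetric traceless operators on $\fk$ that commute with $\Ad(G)$. The forms $\langle e^A\cdot,\cdot\rangle$ with $A\in\mathcal A$ are exactly the invariant inner products with the same volume element. Let $\Psi(A)$ be the logarithm of the Gram determinant, for $\langle e^A\cdot,\cdot\rangle$, of a fixed orthonormal basis of $\fh_1$. Then $\Psi(0)=0$. By the Cauchy--Binet formula, $\Psi(tA)$ is the logarithm of a positive combination of exponentials in $t$, so it is convex in $t$.

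Let $A\neq0$ have distinct eigenvalues $a_1<\dots<a_s$. Since $A$ is traceless, $s\geq2$. Let $\fk^j$ be the sum of the first $j$ eigenspaces, which is an ideal, and put $d_j=\dim(\fh_1\cap\fk^j)$ and $d_0=0$. Choose a basis of $\fh_1$ adapted to this flag. If a basis vector $v$ first appears at stage $j$, then $e^{-ta_j/2}e^{tA/2}v$ converges to the component of $v$ in the $j$th eigenspace. These limits are linearly independent. Hence
$$ \lim_{t\to\infty}\frac{\Psi(tA)}{t}=\sum_{j=1}^s a_j(d_j-d_{j-1})=a_sd_s-\sum_{j<s}(a_{j+1}-a_j)d_j. $$
By the choice of $\fk$, we have $d_j<(1-c)\dim\fk^j$ for $j<s$, with equality for $j=s$. The limit therefore exceeds $(1-c)\tr A=0$.

By convexity along rays and compactness of the unit sphere of $\mathcal A$, the function $\Psi$ is positive outside a bounded set. It therefore has a minimum. Take the minimizing inner product as the new starting one. Differentiating $\Psi(tA)$ at $t=0$ then gives $\tr[A(I-\Pi)]=0$ for all $A\in\mathcal A$. The left side of (\ref{balanced}) is thus a symmetric operator that commutes with $\Ad(G)$ and is orthogonal to $\mathcal A$. It is a scalar, and taking traces shows that the scalar is $c$.

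{\it Step 3: diffusion along $K$.} Define $\nabla_K\rho(g)\in\fk$ and $J(\rho)$ by
$$ \langle\nabla_K\rho(g),\xi\rangle=\frac{d}{dt}\rho(e^{t\xi}g)\Big|_{t=0}\quad(\xi\in\fk), \qquad J(\rho)=\int_G\frac{|\nabla_K\rho|^2}{\rho}\,dg. $$
Then $\nabla_K(L_u\rho)=\Ad_u\,L_u(\nabla_K\rho)$. The gradient of $E_H\rho$ is orthogonal to $\fh_1$, and $\Pi$ commutes with $\Ad_h$ for $h\in H$. Consequently
$$ \nabla_KE_H\rho=\int_H\Ad_h\,L_h(\Pi\nabla_K\rho)\,dh, $$
and the Cauchy--Schwarz inequality gives $J(E_H\rho)\leq\int_G|\Pi\nabla_K\rho|^2/\rho\,dg$. Apply this to $L_u\rho$ and use (\ref{balanced}) to get
\begin{equation}
\int_G J(E_HL_u\rho)\,du\ \leq\ c\,J(\rho).
\label{fisherbl}
\end{equation}
Let $P_t$ be left convolution with the heat kernel of $K$ for the balanced inner product. This kernel is invariant under conjugation by $G$, so $P_t$ commutes with $L_u$ and $E_H$. Also $P_t\rho\to E_K\rho$ uniformly as $t\to\infty$. As in (\ref{debruijn}),
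$$ D(\rho)-D(E_K\rho)=\frac12\int_0^\infty J(P_t\rho)\,dt. $$
Use this identity for $\rho$ and for $E_HL_u\rho$, noting that $E_KE_H=E_{HK}$. Then (\ref{fisherbl}), applied to $P_t\rho$ and integrated over $t$, is (\ref{bl}). \done

\thm{3.2} For every smooth positive pdf $\rho$ and every closed subgroup $H$,
\begin{equation}
D_H(\rho)\ \leq\ -\frac{\codim H}{2}\,\log N_*(\rho).
\label{cosets}
\end{equation}

\pf For a number $\ell$, put $\sigma(H)=\ell\,\codim H-D_H(\rho)$. We prove the following by induction on $\dim G$: if $\sigma\geq0$ on closed normal subgroups, then
$$ \sigma(H)\geq c(G,H)\,\sigma(\{e\}) $$
for every closed subgroup $H$. With $\ell=-\frac12\log N_*(\rho)$ this gives $\sigma(H)\geq0$, which is (\ref{cosets}).

Take $K$ and $c$ from Theorem 3.1. Since $\codim H-\codim HK=c\dim K$, inequality (\ref{bl}) reads
$$ \sigma(H)-\sigma(HK)\ \geq\ c\,[\sigma(\{e\})-\sigma(K)]. $$
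It remains to show that $\sigma(HK)\geq c\,\sigma(K)$. If $K=G$, both sides vanish. Otherwise, each ideal $\fk'$ strictly containing $\fk$ satisfies $\delta(\fk')-\delta(\fk)\geq c(\dim\fk'-\dim\fk)$. This says that $c(G/K,HK/K)\geq c$. The induction hypothesis for the image of $\rho$ in $G/K$, together with $\sigma(K)\geq0$, now gives the claim. \done

\section{Fisher Information and Broken Symmetry}

This section uses only the symmetry of a channel. Let $M$ and $\Omega$ be compact manifolds without boundary on which $G$ acts smoothly, preserving smooth positive probability measures $dx$ and $dw$. Let $k(x,w)$ be smooth and positive, with
$$ \int_\Omega k(x,w)\,dw=1, \qquad k(g\cdot x,g\cdot w)=k(x,w). $$
Define $(Tf)(w)=\int_M k(x,w)f(x)\,dx$ and $(T^*\beta)(x)=\int_\Omega k(x,w)\beta(w)\,dw$. For $0\leq\lambda\leq1$, put
\begin{equation}
\Phi(\lambda)=\sup\{D(Tf)-\lambda D(f)\ :\ f\mbox{ a pdf on }M,\ D(f)<\infty\}.
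\label{phi}
\end{equation}
This is a supremum of affine functions, and it lies between $0$ and $\log\max k$. A finite, convex, lower semicontinuous function on a closed interval is continuous, so $\Phi$ is continuous on $[0,1]$.

\subsection{First and Second Order Conditions}

\thm{4.1} For $0<\lambda<1$ the supremum in (\ref{phi}) is attained. Every maximizer $f$ is smooth and positive, and with $p=Tf$,
\begin{equation}
T^*\log p=\lambda\log f+{\rm const}.
\label{el}
\end{equation}
If $(X,W)$ has joint density $f(x)k(x,w)$, then every smooth $\beta$ on $\Omega$ satisfies
\begin{equation}
\Var\big(\EE[\beta(W)\,|\,X]\big)\ \leq\ \lambda\,\Var\big(\beta(W)\big).
\label{stab}
\end{equation}

\pf Along a maximizing sequence $D(f)$ is bounded. Pass to a weakly convergent subsequence. Then $Tf$ converges uniformly, and lower semicontinuity of $D$ shows that the limit is a pdf and a maximizer.

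Let $f$ be any maximizer and put $\psi=T^*\log p$, a smooth function. For any pdf $f'$,
$$ D(Tf')-\int_M f'\psi\,dx=D_{KL}(Tf'\,\|\,p)\geq0, $$
with equality at $f'=f$. Hence $f$ also maximizes $\int f'\psi-\lambda D(f')$. The unique maximizer of this functional is proportional to $e^{\psi/\lambda}$. This proves (\ref{el}), smoothness and positivity.

Conditional expectations are given by $\EE[\beta|X]=T^*\beta$ and $\EE[v|W]=T(fv)/p$. For smooth $v$ on $M$ with $\EE v=0$, put $f_\epsilon=f(1+\epsilon v)$. Then $Tf_\epsilon=p(1+\epsilon\,\EE[v|W])$, and so
\begin{equation}
Q(v):=-\frac{d^2}{d\epsilon^2}\big[D(Tf_\epsilon)-\lambda D(f_\epsilon)\big]\Big|_{\epsilon=0}
=\lambda\,\EE v^2-\EE\big(\EE[v|W]\big)^2\ \geq\ 0.
\label{q}
\end{equation}
Now take $v=\EE[\beta|X]-\EE\beta$. By Cauchy--Schwarz and (\ref{q}),
$$ \EE v^2=\EE\big[(\beta-\EE\beta)\,\EE[v|W]\big]\leq\big(\Var(\beta)\cdot\lambda\,\EE v^2\big)^{1/2}, $$
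which is (\ref{stab}). \done

\subsection{Curvature of the Optimal Value}

\thm{4.2} Let $f$ be a maximizer at $\lambda\in(0,1)$, and suppose that its stabilizer in $G$ has codimension $m\geq1$. Then there is a smooth function $q$, defined near $\lambda$, such that
\begin{equation}
q\leq\Phi, \qquad q(\lambda)=\Phi(\lambda), \qquad q''(\lambda)\ \geq\ \frac{m}{2\lambda(1-\lambda)}.
\label{curv}
\end{equation}

\pf For $\xi\in\fg$, let $\partial_\xi$ denote differentiation along the action of $e^{t\xi}$, on either $M$ or $\Omega$. These operators are skew-adjoint because the measures are invariant. They commute with $T$ and $T^*$ because $k$ is invariant. They need not commute with each other.

The null space of the Fisher information form $\int_M(\partial_\xi f)(\partial_\eta f)/f\,dx$ is the Lie algebra of the stabilizer. We can therefore choose $\xi_1,\dots,\xi_m$ orthonormal for this form. Write $\partial_i=\partial_{\xi_i}$ and $\Delta=\sum_i\partial_i^2$, and put
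$$ a_j=\partial_j\log f, \quad A_{ij}=\partial_ia_j, \qquad b_j=\partial_j\log p, \quad B_{ij}=\partial_ib_j. $$
Functions on $M$ are evaluated at $X$, and functions on $\Omega$ at $W$. Let $\mathcal D$ be any nonempty product of the $\partial_i$. Applying $\mathcal D$ to $Tf=p$ and to (\ref{el}) gives
\begin{equation}
\EE\left[\frac{\mathcal Df}{f}\,\Big|\,W\right]=\frac{\mathcal Dp}{p}, \qquad
\EE[\mathcal D\log p\,|\,X]=\lambda\,\mathcal D\log f.
\label{two}
\end{equation}

Consider the direction
$$ v=\frac{\Delta f}{f}=\Delta\log f+|a|^2, \qquad \tilde v=\EE[v|W]=\frac{\Delta p}{p}=\Delta\log p+|b|^2. $$
It satisfies $\EE v=0$. We claim that
\begin{equation}
Q(v)\ \leq\ 2m\lambda(1-\lambda).
\label{key}
\end{equation}
By (\ref{two}), $\EE[\tilde v\,\Delta\log p]=\EE[v\,\Delta\log p]=\lambda\,\EE[v\,\Delta\log f]$. These terms cancel in $Q(v)=\lambda\EE v^2-\EE\tilde v^2$. Since $\Delta$ is symmetric, what remains is
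$$ Q(v)=\lambda\int_M|a|^2\Delta f\,dx-\int_\Omega|b|^2\Delta p\,dw=\lambda\,\EE\big[\Delta|a|^2\big]-\EE\big[\Delta|b|^2\big]. $$
The product rule gives $\Delta|a|^2=2\sum_{i,j}A_{ij}^2+2\sum_ja_j\Delta a_j$, and likewise for $b$. Using (\ref{two}) again,
$$ \EE[b_j\Delta b_j]=\EE[a_j\Delta b_j]=\lambda\,\EE[a_j\Delta a_j]. $$
The terms with third derivatives therefore cancel as well, leaving the identity
\begin{equation}
Q(v)=2\sum_{i,j=1}^m\big(\lambda\,\EE A_{ij}^2-\EE B_{ij}^2\big).
\label{identity}
\end{equation}
Integration by parts gives $\EE A_{ij}=-\EE[a_ia_j]=-\delta_{ij}$. By (\ref{two}), $\EE[B_{ij}|X]=\lambda A_{ij}$. Hence $\EE B_{ij}=-\lambda\delta_{ij}$, and (\ref{stab}) with $\beta=B_{ij}$ gives $\lambda\Var(A_{ij})\leq\Var(B_{ij})$. Each summand in (\ref{identity}) is thus at most $(\lambda-\lambda^2)\delta_{ij}$, which proves (\ref{key}).

Finally, let $f_\epsilon=f+\epsilon\Delta f$. The derivative of $D(f_\epsilon)$ at $\epsilon=0$ is $\int\Delta f\log f=-m$. Put $\kappa=1/(2\lambda(1-\lambda))$, and for small $s$ define
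$$ q(\lambda+s)=D(Tf_{\kappa s})-(\lambda+s)D(f_{\kappa s}). $$
The first two properties in (\ref{curv}) hold by the definition of $\Phi$. By (\ref{key}),
$$ q''(\lambda)=-\kappa^2Q(v)+2\kappa m\ \geq\ \kappa m. $$
\done

\section{The Entropy Power Inequality}

\subsection{Induction over Left and Right Coset Spaces}

Fix a smooth positive pdf $\rho$ on $G$. For a pdf $f$ on $G$, define a pdf on $\Omega=G\times G$ by
$$ (Tf)(u,z)=(f*L_u\rho)(z), \qquad\mbox{so that}\qquad D(Tf)=-\bar S(f,\rho). $$
Regard pdfs on $G/H$ or $H\backslash G$ as pdfs on $G$ that are constant on cosets. The restriction of $T$ to either class is a channel of the kind treated in Section 4, with the following kernels and actions:
\begin{center}
\begin{tabular}{c|c|c|c}
$M$ & kernel & action of $g$ on $M$ & action of $g$ on $\Omega$ \\ \hline
$G/H$ & $(L_xE_HL_u\rho)(z)$ & $xH\mapsto gxH$ & $(u,z)\mapsto(u,gz)$ \\
$H\backslash G$ & $(E_HL_{xu}\rho)(z)$ & $Hx\mapsto Hxg^{-1}$ & $(u,z)\mapsto(gu,z)$
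\end{tabular}
\end{center}
The symmetry in the second row is available because $u$ is averaged. Let $\Phi_M$ be the function (\ref{phi}) for the coset space $M$.

Put $r=1-N_*(\rho)\in[0,1)$ and define
$$ \varphi(\lambda)=\frac12\left[\lambda\log\frac\lambda r+(1-\lambda)\log\frac{1-\lambda}{1-r}\right]\quad(0\leq\lambda<r), \qquad \varphi(\lambda)=0\quad(r\leq\lambda\leq1). $$
This function is nonnegative, continuous on $[0,1]$ and continuously differentiable on $(0,1)$. Its second derivative is $1/(2\lambda(1-\lambda))$ on $(0,r)$ and zero on $(r,1)$. Also $\varphi(0)=-\frac12\log N_*(\rho)$.

\thm{5.1} If $M$ is a left or right coset space of $G$ of dimension $m$, then $\Phi_M\leq m\varphi$ on $[0,1]$.

\pf Use induction on $m$, treating both kinds of coset space together. If $m=0$, then $H=G$ because $G$ is connected. The only density is $f=1$, and $\Phi_M=0$.

Let $m\geq1$. For every $x$, the kernel in the table has divergence $D_H(\rho)$ as a pdf in $(u,z)$. Convexity of $D$ and Theorem 3.2 give
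$$ \Phi_M(0)\leq D_H(\rho)\leq m\varphi(0). $$
Convolution does not increase $D$, so $\Phi_M(1)\leq0=m\varphi(1)$.

Suppose that $\Phi_M>m\varphi$ somewhere. Then for some $\epsilon>0$ the continuous function
$$ \Phi_M(\lambda)-m\varphi(\lambda)-\epsilon\lambda(1-\lambda) $$
has a positive maximum at a point $\lambda_0\in(0,1)$. Let $f$ be a maximizer for $\Phi_M(\lambda_0)$, and let its stabilizer $H'$ have codimension $m'$.

Suppose first that $m'<m$. If $M=G/H$, then $f$ is invariant under left shifts by $H'$, so it is also a pdf on $M'=H'\backslash G$. If $M=H\backslash G$, then it is also a pdf on $M'=G/H'$. The quantity $D(Tf)-\lambda_0D(f)$ depends only on $f$ as a function on $G$. By induction,
$$ \Phi_M(\lambda_0)\leq\Phi_{M'}(\lambda_0)\leq m'\varphi(\lambda_0)\leq m\varphi(\lambda_0). $$
This contradicts the positivity of the maximum.

Suppose instead that $m'\geq m$, and take $q$ from Theorem 4.2. Then $q-m\varphi-\epsilon\lambda(1-\lambda)$ has a local maximum at $\lambda_0$, so its derivative vanishes there. But its second derivative from the right at $\lambda_0$ is at least
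$$ \frac{m'-m}{2\lambda_0(1-\lambda_0)}+2\epsilon>0, $$
which is again a contradiction. \done

\thm{5.2} Let $G$ be a compact connected Lie group of dimension $n\geq1$. For all pdfs $f_1,f_2$ on $G$,
\begin{equation}
1-\bar N(f_1,f_2)\ \leq\ \big(1-N(f_1)\big)\big(1-N_*(f_2)\big).
\label{main}
\end{equation}
In particular, if $G$ is simple, then
\begin{equation}
\bar N(f_1,f_2)\ \geq\ N(f_1)+N(f_2)-N(f_1)N(f_2).
\label{simple}
\end{equation}
If $f_1$ or $f_2$ is a class function, then $\bar N(f_1,f_2)$ may be replaced by $N(f_1*f_2)$ in both statements.

\pf If $N(f_1)=0$, then (\ref{main}) follows from $\bar N(f_1,f_2)\geq N(f_2)\geq N_*(f_2)$. Assume that $N_1=N(f_1)>0$.

First let $f_2=\rho$ be smooth and positive. We may assume $r>0$, since $r=0$ forces $\rho=1$. Theorem 5.1 with $M=G$ gives, for $0<\lambda\leq r$,
$$ -\bar S(f_1,\rho)\ \leq\ \lambda D(f_1)+n\varphi(\lambda)
=\frac n2\left[\lambda\log\frac{\lambda}{rN_1}+(1-\lambda)\log\frac{1-\lambda}{1-r}\right]. $$
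Choose $\lambda=rN_1/(1-r+rN_1)$, which is at most $r$. The right side becomes $-\frac n2\log(1-r+rN_1)$. Thus $\bar N\geq1-r(1-N_1)$, which is (\ref{main}).

For general $f_2$, apply this to $\rho=f_2*\gamma_t$. Since $E_K\rho=(E_Kf_2)*\gamma_t$, we have $N_*(\rho)\geq N_*(f_2)$. As $t\to0$, the pdf $(f_1*L_u\rho)(z)$ converges in $L^1(G\times G)$ to $(f_1*L_uf_2)(z)$. Lower semicontinuity of $D$ gives $\bar N(f_1,f_2)\geq\limsup_{t\to0}\bar N(f_1,\rho)$, and (\ref{main}) follows. The remaining statements follow from $N_*=N$ on simple groups and from (\ref{class}). \done

In particular, for any two pdfs on a simple group, the set of $u$ for which $N(f_1*L_uf_2)$ is at least the right side of (\ref{simple}) has positive measure.

\subsection{What Cannot Be Improved}

Equality holds in (\ref{main}) when either density is uniform. The next theorem shows that its other features are also necessary.

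\thm{5.3}
\begin{enumerate}
\item[(a)] Let $G$ be simple and fix $\alpha,\beta>0$. For $f_1=\gamma_{\alpha t}$ and $f_2=\gamma_{\beta t}$, the ratio of the two sides of (\ref{simple}) tends to $1$ as $t\to0$. The inequality is false if $n$ is replaced by a larger number in the definitions of $N$ and $\bar N$.
\item[(b)] If $n\geq2$, then (\ref{simple}) with $N(f_1*f_2)$ on the left fails for some pair of pdfs.
\item[(c)] If $G$ is neither simple nor the circle, then (\ref{simple}) fails for some pair of class functions.
\item[(d)] For each $f_2$, the number $N_*(f_2)$ is the largest $a$ such that
$$ 1-\bar N(f,\tilde f_2)\leq(1-N(f))(1-a) $$
for every nontrivial quotient group of $G$ and every pdf $f$ on it. Here $\tilde f_2$ is the image of $f_2$, and entropy powers use the dimension of the quotient.
\end{enumerate}

\pf (a) By (\ref{small}), $N(\gamma_t)$ is asymptotic to a constant multiple of $t$, which gives the first claim. With $n'>n$ in place of $n$, the ratio $N(\gamma_{2t})/N(\gamma_t)$ tends to $2^{n/n'}<2$, whereas the inequality would make it at least $2-N(\gamma_t)\to2$.

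(b), (c) Let $H$ be a closed subgroup of codimension $m$ with $0<m<n$, and put $f=E_H\gamma_t$. Then $f*f=E_H\gamma_{2t}$. By (\ref{small}), $N(f)\to0$ and $N(f*f)/N(f)\to2^{m/n}<2$. For (b), take $H$ to be any circle subgroup. For (c), take a central circle or a simple factor. Then $H$ is normal, and $f$ is a class function.

(d) We have $N_*(\tilde f_2)\geq N_*(f_2)$, so Theorem 5.2 on the quotient shows that $a=N_*(f_2)$ is allowed. Conversely, let $f$ be the heat kernel of the quotient and let $t\to0$. Then $N(f)\to0$ and $\limsup\bar N(f,\tilde f_2)\leq N(\tilde f_2)$. Hence $a\leq N(\tilde f_2)$ for every quotient. \done

\section{Inequalities Derived from the Entropy Power Inequality}

\subsection{Iterated Convolutions}

\thm{6.1} For all pdfs $f,\rho$ on a compact connected Lie group,
\begin{equation}
\int_G D(f*L_u\rho)\,du\ \leq\ \big(1-N_*(\rho)\big)D(f).
\label{sdpi}
\end{equation}
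If the pdfs $\rho_1,\rho_2,\dots$ are class functions, then
\begin{equation}
1-N(\rho_1*\dots*\rho_k)\ \leq\ \prod_{i=1}^k\big(1-N_*(\rho_i)\big).
\label{iter}
\end{equation}
On a simple group it follows that $D(\rho_1*\dots*\rho_k)\to0$ whenever $\sum_iN(\rho_i)=\infty$. Conversely, for any summable sequence $s_i\in(0,1)$, there are class functions on that group with $N(\rho_i)=s_i$ for which this convergence fails.

\pf Put $r=1-N_*(\rho)$. By (\ref{main}) and the inequality of weighted means, $\bar N(f,\rho)\geq1-r+rN(f)\geq N(f)^r$. This is (\ref{sdpi}), with the convention $0\cdot\infty=0$. Inequality (\ref{iter}) follows from (\ref{main}) by induction, and its right side tends to zero when the series diverges.

For the converse, $N(\gamma_t)$ increases continuously from $0$ to $1$, so we can choose $t_i$ with $N(\gamma_{t_i})=s_i$. By (\ref{small}), $t=\sum_it_i$ is finite. Every partial convolution of the $\gamma_{t_i}$ then has divergence at least $D(\gamma_t)>0$. \done

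\subsection{Fourier Transforms and Characters}

Let $U$ be an irreducible unitary representation of dimension $d_U$ with character $\chi$. Put $\hat\rho(U)=\int_G\rho(g)U(g^{-1})\,dg$, and let $\|\cdot\|$ be the Frobenius norm.

\thm{6.2} Let $G$ be simple and $U$ nontrivial. Every pdf $\rho$ satisfies
\begin{equation}
\frac{\|\hat\rho(U)\|^2}{d_U}\ \leq\ 1-N(\rho).
\label{fourier}
\end{equation}
For $0<s<1$, the set $\{g:{\rm Re}\,\chi(g)\geq s\,d_U\}$ has Haar measure at most $(1-s^2)^{n/2}$.

\pf Take $f=1+\epsilon\psi$ in (\ref{sdpi}), with $\psi$ real, continuous and of mean zero. The terms of order $\epsilon^2$ give
$$ \int_G\|\psi*L_u\rho\|_{L^2}^2\,du\leq(1-N(\rho))\|\psi\|_{L^2}^2, $$
and this extends to complex $\psi$ by adding real and imaginary parts. Let $\psi(g)=\langle U(g)x,y\rangle$ with unit vectors $x,y$. Then
$$ (\psi*L_u\rho)(g)=\langle U(g)\hat\rho(U)U(u^{-1})x,y\rangle. $$
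By Schur orthogonality the integral on the left is $\|\hat\rho(U)\|^2/d_U^2$, and $\|\psi\|^2_{L^2}=1/d_U$. This proves (\ref{fourier}).

If the stated set has measure $\alpha>0$, let $\rho$ be uniform on it. Then $N(\rho)=\alpha^{2/n}$ and $\|\hat\rho(U)\|^2\geq|\tr\,\hat\rho(U)|^2/d_U\geq s^2d_U$. So $s^2\leq1-\alpha^{2/n}$. \done

\subsection{Entropy Power and Fisher Information}

The best constant relating these two quantities on a Lie group is raised in \cite{chir}. On a compact group an additive term is unavoidable, and on a simple group with a bi-invariant metric both constants can be identified.

\thm{6.3} Let $G$ be simple, with a bi-invariant metric of total volume $V$. Every smooth positive pdf satisfies
\begin{equation}
\frac{1}{N(f)}\ \leq\ 1+\frac{V^{2/n}}{2\pi e}\cdot\frac{\tr F(f)}{n}.
\label{stam}
\end{equation}
Neither of the constants $1$ and $V^{2/n}/(2\pi e)$ can be lowered, even if the other is raised.

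\pf By Theorem 5.2, $N(f*\gamma_t)-N(f)\geq N(\gamma_t)(1-N(f))$. Divide by $t$ and let $t\to0$. By (\ref{debruijn}) the left side tends to $N(f)\,\tr F(f)/n$, and by (\ref{small}), $N(\gamma_t)/t\to2\pi e\,V^{-2/n}$. This gives (\ref{stam}).

Suppose that $1/N\leq B+C\,\tr F/n$ for all such $f$. Taking $f=1$ gives $B\geq1$. Taking $f=\gamma_t$ gives $C\,\frac{d}{dt}N(\gamma_t)\geq1-BN(\gamma_t)$. Integrating from $0$ to $t$, dividing by $t$ and letting $t\to0$ gives $2\pi e\,V^{-2/n}C\geq1$. \done

\subsection{A Noncompact Case: $SE(3)$}

Write a rigid-body motion as $(R,{\bf t})$ and use the measure $dR\,d{\bf t}$. Since $SE(3)$ has dimension six, put $N(f)=e^{S(f)/3}$ and $\bar N=e^{\bar S/3}$, where the shift $u$ in (\ref{sbar}) now runs over the pure rotations.

\thm{6.4} Let $f_1,f_2$ be pdfs on $SE(3)$ with finite entropy whose translational parts have finite second moments. Let $a_i\in(0,1]$ be the entropy power on $SO(3)$ of the rotational marginal of $f_i$. Then
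\begin{equation}
\bar N(f_1,f_2)\ \geq\ \left(1-\frac{a_1a_2}{a_1+a_2}\right)^{1/2}\big(N(f_1)+N(f_2)\big).
\label{se3}
\end{equation}
If either rotational marginal is a class function, the same bound holds for $N(f_1*f_2)$.

\pf Let $(R_i,{\bf t}_i)$ be independent with densities $f_i$, and put $b_i=\exp(\frac23S({\bf t}_i|R_i))$. By the chain rule, $N(f_i)=\sqrt{a_ib_i}$. For fixed $u$, the shifted product is $(R_1uR_2,\ {\bf t}_1+R_1u\,{\bf t}_2)$. Conditioning does not increase entropy, so its entropy is at least
$$ S(R_1uR_2)+S({\bf t}_1+R_1u\,{\bf t}_2\,|\,R_1,R_2). $$
Shannon's inequality in $\IR^3$ and the convexity of $\log(e^x+e^y)$ bound the second term below by $\frac32\log(b_1+b_2)$. Apply Theorem 5.2 on $SO(3)$ to the first term. This gives
$$ \bar N(f_1,f_2)^2\geq(a_1+a_2-a_1a_2)(b_1+b_2), $$
and the same for $N(f_1*f_2)^2$ in the class function case. Finally, $(a_1+a_2)(b_1+b_2)\geq(\sqrt{a_1b_1}+\sqrt{a_2b_2})^2$. \done

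The factor in (\ref{se3}) is always at least $1/\sqrt2$, and it tends to $1$ as either $a_i$ tends to $0$. Equality holds when $f_1=f_2$ is the product of the uniform density on $SO(3)$ and an isotropic Gaussian.

\section{The Limit of Large Matrices: Free Convolution on the Circle}

For a probability measure $\mu$ on the unit circle, the free entropy is
\begin{equation}
\Sigma(\mu)=\iint\log|z-z'|\,d\mu(z)\,d\mu(z')=-\sum_{j\geq1}\frac1j\left|\int z^j\,d\mu\right|^2\in[-\infty,0].
\label{sigma}
\end{equation}
The measure $\mu\boxtimes\nu$ is the spectral distribution of the product of two freely independent unitaries with distributions $\mu$ and $\nu$.

Let ${\rm sp}(g)$ be the empirical eigenvalue distribution of a unitary matrix $g$. Let $d$ be the Wasserstein distance of order one, which metrizes weak convergence on the circle. Two known results will be used.

\begin{enumerate}
\item[(i)] For a Haar distributed $g\in U(k)$, the measure ${\rm sp}(g)$ satisfies a large deviation principle with speed $k^2$ and rate function $-\Sigma$ \cite{hp}. In particular, for every $\mu$, the upper and lower limits as $k\to\infty$ of
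$$ k^{-2}\log{\rm Prob}\{d({\rm sp}(g),\mu)<\epsilon\} $$
both tend to $\Sigma(\mu)$ as $\epsilon\to0$.
\item[(ii)] Let $x_k,y_k\in U(k)$ be deterministic, with ${\rm sp}(x_k)\to\mu$ and ${\rm sp}(y_k)\to\nu$, and let $g_k$ be Haar distributed. Then ${\rm sp}(x_kg_ky_kg_k^{-1})\to\mu\boxtimes\nu$ in probability. This is Voiculescu's asymptotic freeness theorem \cite{voic}; see also \cite[Section 5.4]{agz}.
\end{enumerate}

Both statements remain true with Haar measure on $SU(k)$. Indeed, let $g$ be Haar distributed on $SU(k)$ and let $\theta$ be independent and uniform on $[0,2\pi/k)$. Then $e^{i\theta}g$ is Haar distributed on $U(k)$. The scalar factor does not affect conjugation, and it moves ${\rm sp}(g)$ by at most $2\pi/k$.

\thm{7.1} For all probability measures $\mu,\nu$ on the unit circle,
\begin{equation}
1-e^{2\Sigma(\mu\boxtimes\nu)}\ \leq\ \big(1-e^{2\Sigma(\mu)}\big)\big(1-e^{2\Sigma(\nu)}\big).
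\label{free}
\end{equation}
The inequality is false if the factor $2$ in the exponents is replaced by any $c\in(0,2)$.

\pf Let $B_k(\mu,\epsilon)=\{g\in SU(k):d({\rm sp}(g),\mu)<\epsilon\}$, and denote Haar measure by $|\cdot|$. This set is open and invariant under conjugation. For fixed $\epsilon$ it is nonempty when $k$ is large. By (i), we can let $\epsilon_k\to0$ so slowly that $|B_k(\mu,\epsilon_k)|>0$ for large $k$ and
$$ \liminf_{k\to\infty}k^{-2}\log|B_k(\mu,\epsilon_k)|\geq\Sigma(\mu), $$
and so that the same holds for $\nu$.

Let $X_k$ and $Y_k$ be independent and uniform on $B_k(\mu,\epsilon_k)$ and $B_k(\nu,\epsilon_k)$. Their densities are class functions on the simple group $SU(k)$, which has dimension $k^2-1$. Let $p_k$ be the density of $X_kY_k$. By Theorem 5.2,
\begin{equation}
\liminf_{k\to\infty}N(p_k)\ \geq\ 1-\big(1-e^{2\Sigma(\mu)}\big)\big(1-e^{2\Sigma(\nu)}\big).
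\label{lower}
\end{equation}

For the opposite estimate, fix $\epsilon>0$ and put $C_k=B_k(\mu\boxtimes\nu,\epsilon)$. Statement (ii) applies to every choice of sequences $x_k\in B_k(\mu,\epsilon_k)$ and $y_k\in B_k(\nu,\epsilon_k)$, so the convergence is uniform over these choices. The law of $Y_k$ is invariant under conjugation. Hence $\alpha_k={\rm Prob}\{X_kY_k\in C_k\}\to1$. Jensen's inequality on $C_k$ and on its complement gives
$$ S(p_k)\leq\log2+\alpha_k\log|C_k|. $$
Divide by $k^2-1$, let $k\to\infty$, and then let $\epsilon\to0$. By (i), $\limsup N(p_k)\leq e^{2\Sigma(\mu\boxtimes\nu)}$. Together with (\ref{lower}) this proves (\ref{free}).

Suppose that the inequality held with some $c\in(0,2)$. Let $\mu_k$ be uniform on the arc $\{e^{i\theta}:|\theta|\leq k^{-1/2}\}$, so that $\Sigma(\mu_k)=-\frac12\log k+O(1)$. Let $\nu_k$ be the free convolution of $k$ copies of $\mu_k$. Iteration would give, for some $C>0$,
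$$ 1-e^{c\Sigma(\nu_k)}\leq(1-Ck^{-c/2})^k\to0. $$
But first moments multiply under $\boxtimes$, so $\int z\,d\nu_k=(k^{1/2}\sin k^{-1/2})^k\to e^{-1/6}$. By (\ref{sigma}), $\limsup\Sigma(\nu_k)\leq-e^{-1/3}$, a contradiction. \done

\section{Conclusions}

The lack of a rescaling does not prevent an entropy power inequality on compact Lie groups. On a simple group, Shannon's inequality holds in the full dimension after subtracting the product of the two entropy powers, provided that one factor is a class function or that the relative shift is averaged. On other compact connected groups the quotient groups must be taken into account through $N_*$. The second variation of an optimizer along its own orbit takes the place of the scaling argument. The resulting inequality has no constants that depend on the group, which is why it passes to free probability.

The inequality is exact when one density is uniform, and on simple groups it is asymptotically exact for concentrated heat kernels. It is not claimed to give the exact minimum at intermediate entropies, and that minimum is not determined here.

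\end{document}
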